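\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{Learning Populations of Parameters by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each of $n$ coins has an unknown bias and is flipped $t$ times. Tian, Kong and Valiant showed that, for large $n$, the histogram of the biases can be learned to earth mover's distance $O(1/t)$. We give a short proof of their theorem that also improves both terms of its error bound. The estimator is an explicit formula. Its analysis consists of an induction, a finite trigonometric sum and Hoeffding's inequality. It needs no duality, cites no approximation theorem and solves no optimization problem.
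\end{abstract}

\section{Introduction}

A few observations of each member of a large population can say much more about the population than about any member. For instance, if a million students each answer ten questions, every score is a poor estimate of that student's success probability, yet the scores together strongly constrain how those probabilities are distributed. Tian, Kong and Valiant~\cite{tkv} made this precise. With $t$ observations per member, the histogram of the scores can be off by order $1/\sqrt t$, whereas error $O(1/t)$ is attainable once the population is large enough.

The purpose of this paper is to prove their result more simply. The case of two observations shows the statistics we will use.

\begin{example}
Flip a coin of bias $p$ twice, and record the outcomes as signs $\xi_1,\xi_2$, with $+1$ for heads. Write $2p-1=\cos\theta$. Then $\xi_1$ has mean $\cos\theta$, and $2\xi_2\xi_1-1$ has mean $2\cos^2\theta-1=\cos2\theta$. Thus the double angle formula becomes an unbiased estimator when each factor of $\cos\theta$ is replaced by a fresh flip. With $t$ flips, the same substitution estimates $\cos\theta,\ldots,\cos t\theta$.
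\end{example}

Our estimator averages these statistics over the coins and inserts the averages into a cosine sum. Its error is measured in the earth mover's, or Wasserstein, distance $\|\cdot\|_W$ (Definition~\ref{def:emd}).

\begin{theorem}\label{thm:main}
Let $n,t\ge1$, $\delta\in(0,1)$ and $p_1,\ldots,p_n\in[0,1]$, and let $P$ give mass $1/n$ to each $p_i$. Given independent $X_i\sim\mathrm{Binomial}(t,p_i)$, the deterministic Algorithm~1 returns a distribution $Q$ on $[0,1]$ that satisfies, with probability at least $1-\delta$,
\[
\|P-Q\|_W\le\frac{\pi}{2t+4}+3^t\sqrt{\frac{\ln(2t/\delta)}{2n}}.
\]
\end{theorem}

The main theorem of~\cite{tkv} asserts that some algorithm achieves, in the same setting, the bound
\[
\frac{\pi}{t}+t\,3^t\sqrt{\frac{3\ln(2t/\delta)}{n}}.
\]
Theorem~\ref{thm:main} implies this for all $n$, $t$ and $\delta$: its first term is smaller by a factor of more than $2$, and its second by a factor of $\sqrt6\,t$. The same proof covers random biases.

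\begin{corollary}\label{cor:pop}
If the $p_i$ are drawn independently from a distribution $P_{pop}$ on $[0,1]$, then the conclusion of Theorem~\ref{thm:main} holds with $P_{pop}$ in place of $P$.
\end{corollary}

In this model the order $1/t$ is optimal, since every estimator has worst-case expected error at least $1/(4t)$~\cite[Proposition~1]{tkv}.

The idea is to estimate a rounded copy of $P$. We round each bias at random to a fixed list of $t+2$ points, moving it by at most $\pi/(2t+4)$ on average. The probability of landing on any given point is a linear combination of $1,\cos\theta,\ldots,\cos t\theta$. Hence the masses of the rounded distribution have unbiased estimates, and the algorithm reports these, after discarding negative values and rescaling.

Rounding can be done one coordinate at a time, which gives a multivariate version.

\begin{theorem}\label{thm:multi}
Let $P$ give mass $1/n$ to each of $p_1,\ldots,p_n\in[0,1]^d$. From independent $X_{i,l}\sim\mathrm{Binomial}(t,p_{i,l})$ one can compute a distribution $Q$ on $[0,1]^d$ that satisfies, with probability at least $1-\delta$,
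\[
\|P-Q\|_W\le\frac{\pi\sqrt d}{2t+4}+3^{td}\sqrt{\frac{\ln(2(t+1)^d/\delta)}{2n}}.
\]
\end{theorem}

This side result gives the rate $O_d(1/t)+O_{\delta,t,d}(n^{-1/2})$ of the multivariate extension in~\cite{tkv}. We do not claim the explicit constants stated there for that extension.

\subsection{Related Work}

The proof in~\cite{tkv}, which builds on Kong and Valiant~\cite{kv}, fits estimated moments by a linear program over a fine net. It must then show that \emph{any} two distributions with close moments are close. To do so it passes to Lipschitz test functions by duality, and quotes Favard's sharp form of Jackson's approximation theorem together with a formula for the approximant. It then bounds the Fourier coefficients of the approximant and converts them to the monomial basis.

The later treatments known to us also go through duality, polynomial approximation and coefficient estimates. Vinayak, Kong, Valiant and Kakade~\cite{vkvk} analyze maximum likelihood in this way, using the Bernstein basis, and Han and Shiragur~\cite{hs} improve their coefficient bounds. Braverman, Krishnan and Musco~\cite{bkm} and Musco, Musco, Rosenblatt and Singh~\cite{mmrs} compare distributions through Chebyshev moments. They combine Jackson's theorem with the decay of Chebyshev coefficients, and then fit a distribution by convex programming. These papers obtain more than we do in other directions, including optimal rates for ranges of $t$ beyond $\log n$.

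In the present proof there are no test functions, so there is no approximant whose coefficients must be bounded. There is also no fitting step, so there is no residual or net error to track. We can do without Favard's sharp constant because we pay the smoothing error once, for $P$ alone, and because the variable $2p-1$ uses the whole range of the cosine. Recording flips as signs lets us use that variable while keeping the growth factor $3^t$.

The ingredients have a history. The rounding probabilities are values of the Fej\'er--Korovkin kernel. Our computation of the rounding cost, given in full, is a discrete transport version of Korovkin's classical argument for Jackson's theorem~\cite{korovkin}. The same weights occur in optimal quantum phase estimation~\cite{bdm}, and Drucker and de Wolf~\cite{dw} prove Jackson's theorem from the random output of phase estimation. Reconstructing a distribution from Chebyshev moments damped by this kernel is the kernel polynomial method~\cite{wwaf}, whose Wasserstein error for matrix spectra is analyzed in~\cite{bkm} through Jackson's theorem. Algorithm~1 is a discrete instance of that method, followed by the standard repair of a signed density estimate~\cite{dg}.

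Three-term recurrences with fresh randomness at each step appear in stochastic power iteration~\cite{desa}. The statistics that our recurrence produces equal the Bernstein coefficients of Chebyshev polynomials studied in~\cite{vkvk}, and we bound them by the induction that~\cite{tkv} applies to monomial coefficients. Lee and Kennedy~\cite{lk} use unbiased Legendre coefficients in a series estimator for smooth mixing densities. Our contribution is to combine the recurrence on flips with the rounding, so that the whole theorem has a short elementary proof.

\subsection{Organization of paper}

Section~\ref{sec:moments} defines the statistics and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:close} states its deterministic error bound, and Section~\ref{sec:multi} describes the multivariate version. Appendices~\ref{app:error} and~\ref{app:main} contain the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:multi} proves Theorem~\ref{thm:multi}.

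\section{Learning a rounded population of parameters}

To a bias $p$ we attach the angle $\theta(p)=\arccos(2p-1)$. The \emph{Chebyshev moments} of a distribution $P$ on $[0,1]$ are
\[
\alpha_k=\E_{p\sim P}\cos k\theta(p).
\]

\subsection{Chebyshev moment estimation}\label{sec:moments}

For signs $\xi_1,\ldots,\xi_t\in\{-1,+1\}$, define
\begin{equation}\label{eq:rec}
Z_0=1,\qquad Z_1=\xi_1,\qquad Z_{k+1}=2\xi_{k+1}Z_k-Z_{k-1}\quad(1\le k<t).
\end{equation}
This is the recurrence for $\cos k\theta$, with a new sign standing in for $\cos\theta$ at each step. Since only the number of heads is observed, we let $z_k(s)$ be the average of $Z_k$ over the $\binom ts$ sequences with exactly $s$ plus signs.

\begin{lemma}\label{lem:moments}
If $X\sim\mathrm{Binomial}(t,p)$ and $1\le k\le t$, then $\E z_k(X)=\cos k\theta(p)$ and $|z_k(X)|\le3^{k-1}$.
\end{lemma}

\subsection{Distribution recovery in closed form}\label{sec:alg}

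Put $m=t+2$. The rounding points are
\[
y_j=\frac{1+\cos\phi_j}{2},\qquad\text{where }\phi_j=\frac{2\pi j}{m}\quad(1\le j\le m).
\]
Some of them coincide, and masses placed at equal points are added. Let $a_l=c\sin(\pi l/m)$ for $0\le l\le m$, with $c>0$ chosen so that $\sum_l a_l^2=1$, and let $\lambda_k=\sum_{l=0}^{m-k}a_la_{l+k}$. We write $x^+=\max(x,0)$.

\begin{center}
\begin{minipage}{0.88\textwidth}
\hrulefill\\
\textbf{Algorithm 1: Distribution Recovery by Rounding}\\
\textbf{Input:} The number of flips $t$ and the counts $X_1,\ldots,X_n$.\\
\textbf{Output:} The distribution $Q$ with mass $q_j$ at $y_j$, for $1\le j\le m$.
\begin{enumerate}
\item Set $\beta_k=\frac1n\sum_{i=1}^n z_k(X_i)$ for $1\le k\le t$.
\item Set $\hat w_j=\frac1m\bigl(1+2\sum_{k=1}^t\lambda_k\beta_k\cos k\phi_j\bigr)$ for $1\le j\le m$.
\item Set $q_j=\hat w_j^+/(\hat w_1^++\cdots+\hat w_m^+)$.
\end{enumerate}
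\hrulefill
\end{minipage}
\end{center}

The $\hat w_j$ always sum to $1$ (see Appendix~\ref{app:error}), so the last step is well defined.

\subsubsection{Computational considerations}

The values $z_k(s)$ can be found without listing sign sequences. Let $R_k(v)$ be the sum of $Z_kv^{h}$ over $(\xi_1,\ldots,\xi_k)$, where $h$ counts the plus signs. By~\eqref{eq:rec}, $R_0=1$, $R_1=v-1$ and $R_{k+1}=2(v-1)R_k-(v+1)^2R_{k-1}$. The coefficient of $v^s$ in $(v+1)^{t-k}R_k$ is $\binom ts z_k(s)$. Thus Algorithm~1 takes $O(n+t^3)$ arithmetic and trigonometric operations.

\subsection{Close moments imply a close output}\label{sec:close}

\begin{definition}\label{def:emd}
The distance $\|P-Q\|_W$ is the infimum of $\E|U-V|$ over all joint distributions of $U\sim P$ and $V\sim Q$. In several dimensions, $|\cdot|$ is the Euclidean norm.
\end{definition}

We use only this definition and the triangle inequality for $\|\cdot\|_W$.

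\begin{theorem}\label{thm:error}
Let $P$ be a distribution on $[0,1]$ with Chebyshev moments $\alpha_k$. For any real $\beta_1,\ldots,\beta_t$, steps 2 and 3 of Algorithm~1 give a distribution $Q$ with
\[
\|P-Q\|_W\le\frac{\pi}{2m}+\sum_{k=1}^t|\beta_k-\alpha_k|.
\]
\end{theorem}

When $\beta=\alpha$, the $\hat w_j$ are exactly the masses of the rounded copy of $P$, and the first term is the cost of rounding. The second term bounds the mass that is misplaced when $\beta\ne\alpha$. Theorem~\ref{thm:main} follows because, by Lemma~\ref{lem:moments}, each $\beta_k$ has mean $\alpha_k$ and is an average of bounded independent variables.

\subsection{Extension: rounding in several dimensions}\label{sec:multi}

Put $z_0=1$, $b_0=1$ and $b_k=2\lambda_k$ for $1\le k\le t$. For $\mathbf k\in\{0,\ldots,t\}^d$ and $\mathbf j\in\{1,\ldots,m\}^d$, set
\begin{equation}\label{eq:multi}
\beta_{\mathbf k}=\frac1n\sum_{i=1}^n\prod_{l=1}^d z_{k_l}(X_{i,l}),
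\qquad
\hat w_{\mathbf j}=\frac1{m^d}\sum_{\mathbf k}\beta_{\mathbf k}\prod_{l=1}^d b_{k_l}\cos(k_l\phi_{j_l}).
\end{equation}
The distribution $Q$ of Theorem~\ref{thm:multi} gives the point $(y_{j_1},\ldots,y_{j_d})$ mass proportional to $\hat w_{\mathbf j}^+$.

{\small
\begin{thebibliography}{99}

\bibitem{bkm} V.~Braverman, A.~Krishnan and C.~Musco. Sublinear time spectral density estimation. In \emph{STOC}, 2022. arXiv:2104.03461.

\bibitem{bdm} V.~Bu\v{z}ek, R.~Derka and S.~Massar. Optimal quantum clocks. \emph{Physical Review Letters}, 82:2207--2210, 1999.

\bibitem{desa} C.~De Sa, B.~He, I.~Mitliagkas, C.~R\'e and P.~Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.

\bibitem{dg} L.~Devroye and L.~Gy\"orfi. \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley, 1985.

\bibitem{dw} A.~Drucker and R.~de Wolf. Uniform approximation by (quantum) polynomials. arXiv:1008.1599, 2010.

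\bibitem{hs} Y.~Han and K.~Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. arXiv:2004.03166, 2020.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kv} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Annals of Statistics}, 45(5):2218--2247, 2017.

\bibitem{korovkin} P.~P.~Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem{lk} J.~Lee and E.~H.~Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.

\bibitem{mmrs} C.~Musco, C.~Musco, L.~Rosenblatt and A.~V.~Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.

\bibitem{tkv} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. In \emph{NIPS}, 2017. arXiv:1709.02707.

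\bibitem{vkvk} R.~K.~Vinayak, W.~Kong, G.~Valiant and S.~M.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019. arXiv:1902.04553.

\bibitem{wwaf} A.~Wei{\ss}e, G.~Wellein, A.~Alvermann and H.~Fehske. The kernel polynomial method. \emph{Reviews of Modern Physics}, 78:275--306, 2006.

\end{thebibliography}}

\appendix

\section{Proof of Theorem~\ref{thm:error}, the rounding bound}\label{app:error}

\textbf{Theorem~\ref{thm:error}.}
\emph{For any distribution $P$ on $[0,1]$ and any real $\beta_1,\ldots,\beta_t$, steps 2 and 3 of Algorithm~1 give a distribution $Q$ with $\|P-Q\|_W\le\frac{\pi}{2m}+\sum_{k=1}^t|\beta_k-\alpha_k|$.}

\begin{proof}
\emph{The weights.} Since $a_0=a_m=0$,
\[
K(u):=1+2\sum_{k=1}^t\lambda_k\cos ku=\Bigl|\sum_{l=1}^{t+1}a_le^{\mathrm{i}lu}\Bigr|^2\ge0.
\]
By Cauchy--Schwarz, $|\lambda_k|\le1$. Multiplying the identity $a_{l-1}+a_{l+1}=2\cos(\pi/m)\,a_l$ by $a_l$ and summing over $0<l<m$ gives $\lambda_1=\cos(\pi/m)$.

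For $0<k<m$ and any $\theta$, a geometric sum gives $\sum_j\cos k(\phi_j-\theta)=0$. So the average of a cosine polynomial of degree less than $m$ over the angles $\phi_j-\theta$ is its constant term. This shows that $\sum_j\hat w_j=1$. Applied to $K(u)$ and $K(u)\cos u$, it gives
\begin{equation}\label{eq:avg}
\frac1m\sum_jK(\phi_j-\theta)=1,\qquad
\frac1m\sum_jK(\phi_j-\theta)\cos(\phi_j-\theta)=\lambda_1.
\end{equation}

\emph{Rounding.} Draw $p\sim P$ and let $\Theta=\pm\theta(p)$, with an independent fair sign. Given $\Theta$, choose $J=j$ with probability $K(\phi_j-\Theta)/m$, which~\eqref{eq:avg} permits. Let $P'$ be the distribution of $y_J$. Since $|y_J-p|=\frac12|\cos\phi_J-\cos\Theta|\le|\sin\frac{\phi_J-\Theta}2|$, equation~\eqref{eq:avg} gives
\begin{equation}\label{eq:cost}
\E(y_J-p)^2\le\E\,\frac{1-\cos(\phi_J-\Theta)}2=\frac{1-\lambda_1}2=\sin^2\frac{\pi}{2m}.
\end{equation}
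Hence $\|P-P'\|_W\le\E|y_J-p|\le\pi/(2m)$. Moreover, $\E\cos k\Theta=\alpha_k$ and $\E\sin k\Theta=0$, so
\begin{equation}\label{eq:w}
w_j:=\Pr(J=j)=\frac1m\Bigl(1+2\sum_{k=1}^t\lambda_k\alpha_k\cos k\phi_j\Bigr).
\end{equation}
Therefore $|\hat w_j-w_j|\le\frac2m\sum_k|\beta_k-\alpha_k|$ for every $j$.

\emph{Discarding negative values.} The denominator in step 3 is at least $\sum_j\hat w_j=1$, so $q_j\le\hat w_j^+$. As $w_j\ge0$ and $\sum_jw_j=\sum_j\hat w_j$,
\begin{equation}\label{eq:clip}
\sum_j(q_j-w_j)^+\le\sum_j(\hat w_j-w_j)^+=\frac12\sum_j|\hat w_j-w_j|.
\end{equation}
To turn $Q$ into $P'$ it suffices to move the excess mass on the left side, over a distance of at most $1$. Thus $\|P'-Q\|_W\le\sum_k|\beta_k-\alpha_k|$, and the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Lemma~\ref{lem:moments}.}
\emph{If $X\sim\mathrm{Binomial}(t,p)$ and $1\le k\le t$, then $\E z_k(X)=\cos k\theta(p)$ and $|z_k(X)|\le3^{k-1}$.}

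\begin{proof}
Write $\theta=\theta(p)$, and realize $X$ as the number of plus signs among independent signs $\xi_1,\ldots,\xi_t$ of mean $\cos\theta$. Since $\xi_{k+1}$ is independent of $Z_k$, recurrence~\eqref{eq:rec} gives
\[
\E Z_{k+1}=2\cos\theta\;\E Z_k-\E Z_{k-1},\qquad |Z_{k+1}|\le3\max(|Z_k|,|Z_{k-1}|).
\]
By induction from $Z_0=1$ and $Z_1=\xi_1$, we have $\E Z_k=\cos k\theta$ and $|Z_k|\le3^{k-1}$ for $k\ge1$. All sequences with the same number of plus signs are equally likely, so $z_k(X)=\E[Z_k\mid X]$ inherits both properties.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{With probability at least $1-\delta$, the output of Algorithm~1 satisfies $\|P-Q\|_W\le\frac{\pi}{2t+4}+3^t\sqrt{\ln(2t/\delta)/(2n)}$.}

\begin{proof}
Hoeffding's inequality~\cite{hoeffding} states that an average of $n$ independent variables in $[-B,B]$ differs from its mean by more than $B\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$. Take $\varepsilon=\sqrt{2\ln(2t/\delta)/n}$. By Lemma~\ref{lem:moments} and a union bound, with probability at least $1-\delta$ we have $|\beta_k-\alpha_k|\le3^{k-1}\varepsilon$ for all $1\le k\le t$. These bounds sum to at most $3^t\varepsilon/2$, and Theorem~\ref{thm:error} gives the claim.
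\end{proof}

In the setting of Corollary~\ref{cor:pop}, the $X_i$ are again independent, and Lemma~\ref{lem:moments} shows that $\E\beta_k$ is the $k$th Chebyshev moment of $P_{pop}$. The proof above therefore applies with $P_{pop}$ in place of $P$.

\section{Proof of Theorem~\ref{thm:multi}, several dimensions}\label{app:multi}

\begin{proof}
Draw $p\sim P$ and, given $p$, round its coordinates independently as in Appendix~\ref{app:error}. Let $P'$ be the resulting distribution, and let $w_{\mathbf j}$ be the probability of the index vector $\mathbf j$. Summing~\eqref{eq:cost} over the coordinates gives $\|P-P'\|_W\le\pi\sqrt d/(2m)$.

Apply~\eqref{eq:w} to each coordinate of a fixed $p$, multiply, and average over $p$. This shows that $w_{\mathbf j}$ is given by the formula~\eqref{eq:multi} for $\hat w_{\mathbf j}$, with $\beta_{\mathbf k}$ replaced by
\[
\alpha_{\mathbf k}=\frac1n\sum_{i=1}^n\prod_{l=1}^d\cos k_l\theta(p_{i,l}).
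\]
By Lemma~\ref{lem:moments} and independence, $\E\beta_{\mathbf k}=\alpha_{\mathbf k}$. Put $B_0=1$, $B_k=3^{k-1}$ for $k\ge1$, and $\varepsilon=\sqrt{2\ln(2(t+1)^d/\delta)/n}$. By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\beta_{\mathbf k}-\alpha_{\mathbf k}|\le\varepsilon\prod_lB_{k_l}$ for every $\mathbf k$.

For $0<k<m$, the average of $\cos^2k\phi_j$ over $j$ is $1/2$ unless $k=m/2$. Since $m\ge3$, Cauchy--Schwarz bounds the average of $|\cos\phi_j|$ by $1/\sqrt2$. The same holds for $|\cos t\phi_j|$ unless $t=2$. Consequently
\[
A:=\sum_{k=0}^t|b_k|B_k\cdot\frac1m\sum_j|\cos k\phi_j|\le(1+\sqrt2\,\lambda_t)\,3^{t-1}\qquad(t\ne2),
\]
because the terms with $k<t$ sum to at most $3^{t-1}$. Here $\lambda_t=a_1a_{t+1}\le1/2$, so $A\le3^t/\sqrt2$. For $t=2$, using $\lambda_2\le1/2$ gives $A\le1+2+3\le3^2/\sqrt2$ as well. Therefore
\[
\frac12\sum_{\mathbf j}|\hat w_{\mathbf j}-w_{\mathbf j}|\le\frac{\varepsilon}{2}A^d\le\frac{\varepsilon}{2}\,3^{td}\,2^{-d/2}.
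\]
The $\hat w_{\mathbf j}$ sum to $\beta_{\mathbf 0}=1$, so~\eqref{eq:clip} applies. The excess mass moves a distance of at most $\sqrt d\le2^{d/2}$. Hence $\|P'-Q\|_W\le3^{td}\varepsilon/2$, and the triangle inequality gives the claim.
\end{proof}

\end{document}
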